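# Exact Worst-Case Coverage and Efficient Projected Inference at a Reflexive Stability Boundary

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper determines the exact worst-case coverage of projected confidence intervals for the stability margin of an estimated $p\times p$ feedback operator. Rodríguez Domínguez (2026) obtains uniform validity from a chi-square critical value with $p(p+1)/2+p^2+1$ degrees of freedom. Under the same assumptions, the necessary and sufficient constants are quantiles of $\frac12\chi^2_{\nu-1}+\frac12\chi^2_\nu$, with $\nu=\max\{p,2p-3\}$ for the lower endpoint and $\nu=p(p+1)/2$ for the upper endpoint. Each endpoint may use the whole error level, because a Gaussian inequality removes the two-sided correction. For $p=2$ at 95 per cent, the critical value 15.51 falls to 5.14 and 7.05. A data-dependent refinement stays uniformly valid through all eigenvalue collisions and agrees to first order with the delta interval at every separated simple root. The sharp constant for the capacity guarantee follows as well.

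---

**Keywords:** spectral inference; projection; chi-bar-square distribution; least favourable law; Gaussian isoperimetry; capacity control
**JEL classification:** C12; C13; C32; G11

## 1. Introduction

A market in which positions move expected returns can change regime when an eigenvalue of its feedback operator crosses a fixed vertical line. The operator is built from conditional risk, cross-impact, and capacity, all of which are estimated. Its signed spectral margin is not differentiable where eigenvalues collide, so the delta method is not uniformly valid.

Rodríguez Domínguez (2026), hereafter RD, restores validity by projecting a Wald region for all the inputs through the margin. RD's main result, Theorem 4, gives uniform asymptotic coverage of at least $1-\alpha$, and it supports both a regime classifier and a capacity limit. The protection is expensive. RD's nominal 95 per cent interval covers in 99.992 per cent of the reported simulations. At a regular $2\times2$ operator it is twice as long as the delta interval.

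This paper replaces RD's inequality by an equality. For every pair of radii, one for each endpoint, it gives the exact worst-case asymptotic probability of a miss. The formula identifies a unique smallest valid pair. Certifying stability requires a critical value of order $p$, while certifying instability requires one of order $p^2$. The two-sided interval needs no larger radii than the two one-sided bounds. The paper then lets the radii depend on the number of roots that compete for the minimum. This keeps uniform validity and removes the first-order cost of projection at regular points. No assumption is added to those of RD.

Section 2 reviews earlier work. Section 3 states the results, Section 4 gives their numerical content and limits, and Section 5 concludes. Proofs are in Appendices A–D.

## 2. Related literature and positioning

Several methods reduce the conservatism of projection when the restriction is smooth. Andrews and Mikusheva (2016) bound a minimum-distance statistic through the curvature of the null manifold, and their critical value approaches the projection value as curvature grows. Kaido, Molinari and Stoye (2019) calibrate projections by linearizing moment conditions. Bei and Navjeevan (2026) treat twice differentiable functions whose gradient may vanish. The stability margin lies outside these settings because it is not locally Lipschitz (Burke and Overton, 2001). Drton (2009) gives likelihood-ratio limits at fixed singular points. The worst case for the lower endpoint below is instead reached along drifting sequences.

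The mixture $\frac12\chi^2_{\nu-1}+\frac12\chi^2_\nu$ is classical in one-sided testing. Perlman (1969) obtains such bounds by letting the covariance degenerate, and Kodde and Palm (1986) tabulate the quantiles. That device is used here for necessity. Bounding a distance statistic by a flat subset of the null through the true value is also an established idea; see Berger and Sinclair (1984). The contribution here is to find such subsets through every real matrix, to show that their dimensions give the exact answer, and to combine the two endpoints without loss.

Two further ideas are borrowed. The least favourable matrices stabilize a neutral mode by skew coupling to damped modes, the mechanism known as hypocoercivity (Villani, 2009). Choosing a critical value with a slowly vanishing threshold follows Andrews and Soares (2010) and Andrews and Cheng (2012).

## 3. Model, sharp inference, and capacity decisions

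### 3.1 Margin and primitive estimates

Fix $p\ge2$. For a real square matrix $B$, let $\mu(B)$ be the smallest real part of its eigenvalues. The primitives are $\vartheta=(Q,K,c)$, where $Q\succ0$ is conditional risk, $K$ is an unrestricted $p\times p$ cross-impact matrix, and $c>0$ is capacity. Their dimension is $d_\vartheta=p(p+1)/2+p^2+1$. The operator and margin are

$$
A(\vartheta)=cQ^{-1}K,\qquad m(\vartheta)=\mu\{A(\vartheta)\}+\tfrac12 .
$$

RD's observation model is

$$
R_t^L=M_Qg(Z_t)+U_t,\qquad Y_t=M_Yg(Z_t)+KX_t+\varepsilon_t,\qquad X_t=M_Xg(Z_t)+\Pi W_t+V_t,
$$

together with a capacity measurement $B_t$ of mean $c$. Here $E(U_t\mid Z_t)=0$, $E(U_tU_t'\mid Z_t)=Q$, and $E(\varepsilon_t\widetilde W_t')=0$, with tildes on observations denoting residuals from projection on $g(Z_t)$. The estimator $\widehat\vartheta$ consists of the residual covariance, linear IV, and the mean of $B_t$.

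Call a set $\mathcal P$ of laws *admissible* if it satisfies RD's conditions A1–A6 with some common constants. These conditions require:

- stationarity and geometric absolute regularity;
- bounded moments of some order above eight, and a nondegenerate state design;
- the moment restrictions above;
- uniform nonsingularity of $M_{XW}=E(\widetilde X_t\widetilde W_t')$;
- true values in a compact subset of the interior of a compact parameter set $\Theta$, on which $Q\succ0$ and $c>0$;
- a long-run score covariance $\Sigma(P)$ with eigenvalues bounded away from zero and infinity, estimated by a fixed HAC rule $\widehat\Sigma$.

In the just-identified case the score stacks $\operatorname{vech}(U_tU_t'-Q)$, $\operatorname{vec}(\varepsilon_t\widetilde W_t'M_{XW}^{-1})$, and $B_t-c$.

The only result taken from RD is the standard primitive limit (RD, Theorem 1). Along any sequence or subsequence $P_T$ in an admissible class with $\vartheta_T=\vartheta(P_T)\to\vartheta_*$ and $\Sigma(P_T)\to\Sigma_*$,

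$$
\sqrt T(\widehat\vartheta-\vartheta_T)\Rightarrow N(0,\Sigma_*),\qquad \widehat\Sigma\overset P\to\Sigma_*\succ0 .\tag{3.1}
$$

For a radius $r>0$, define

$$
\mathcal C_T(r)=\{\vartheta\in\Theta:T(\widehat\vartheta-\vartheta)'\widehat\Sigma^{-1}(\widehat\vartheta-\vartheta)\le r^2\}.
$$

Let $L_T(r)$ and $U_T(r)$ be the minimum and maximum of $m$ on this set. They are set to $-\infty$ and $+\infty$ if the set is empty or $\widehat\Sigma$ is not positive definite. RD uses $r_0=(\chi^2_{d_\vartheta,1-\alpha})^{1/2}$ for both.

### 3.2 Spectral geometry and the Gaussian experiment

Write $G_k(r)=P(\chi_k^2>r^2)$. For $\nu\ge2$, put

$$
\overline G_\nu=\tfrac12(G_{\nu-1}+G_\nu),\qquad \nu_L(p)=\max\{p,2p-3\},\qquad \nu_U(p)=\frac{p(p+1)}2 .
$$

A *half-flat of index* $\nu$ is a cone $\{\ell_1=\dots=\ell_{\nu-1}=0,\ \ell_\nu\le0\}$ defined by linearly independent linear functionals. Its preimage under a surjective linear map is a half-flat of the same index. The distance from a standard normal vector to such a cone has tail $\overline G_\nu$.

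The perturbations that do not raise the margin, and those that do not lower it, form the closed sets

$$
F_L(A)=\{H:\mu(A+H)\le\mu(A)\},\qquad F_U(A)=\{H:\mu(A+H)\ge\mu(A)\}.
$$

**Proposition 1 (spectral half-flats).** For every real $p\times p$ matrix $A$ and each $j\in\{L,U\}$, the set $F_j(A)$ contains a half-flat of index $\nu_j(p)$.

These inclusions are exact and hold for every Jordan structure. They bound each one-sided error. The next result bounds the sum of the two errors by the larger of the two bounds.

**Proposition 2 (two-sided Gaussian inequality).** Let $F_1,F_2$ be closed sets with union $\mathbb R^n$, containing half-flats of indices $\nu_1,\nu_2\ge2$. If $\mathbb Z\sim N(0,I_n)$ and $r_1,r_2>0$, then

$$
\sum_{i=1}^2P\{\operatorname{dist}(\mathbb Z,F_i)>r_i\}\le\max\{\overline G_{\nu_1}(r_1),\overline G_{\nu_2}(r_2)\}.
$$

The restriction on the indices matters: for two opposite half-spaces, the errors add.

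For $\Omega\succ0$, let $\|H\|_\Omega^2=\operatorname{vec}(H)'\Omega^{-1}\operatorname{vec}(H)$, with associated distance $\operatorname{dist}_\Omega$. Suppose that $A+\mathbb Z$ is observed, where $\mathbb Z\sim N(0,\Omega)$. Let $L(r)$ and $U(r)$ be the extrema of $\mu$ on the $\Omega$-ball of radius $r$ about the observation.

**Theorem 3 (exact Gaussian size).**

(a) For all $r_L,r_U>0$,

$$
\sup_{A,\Omega}P\{\mu(A)\notin[L(r_L),U(r_U)]\}=\max\{\overline G_{\nu_L(p)}(r_L),\overline G_{\nu_U(p)}(r_U)\}.
$$

(b) There are absolute constants $\kappa,c_0>0$ with the following property. For all large $p$ and each $j\in\{L,U\}$, some $(A,\Omega)$ with $\operatorname{cond}(\Omega)\le\kappa$ has miss probability at least $1/3$ whenever $r_j^2\le c_0\nu_j(p)$.

Part (b) shows that the orders $p$ and $p^2$ are needed even when the condition number of the covariance stays bounded.

### 3.3 Projected inference and regime decisions

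For $\alpha\in(0,1)$ and $s\ge2$, define $r_j^*(s)$ by $\overline G_{\nu_j(s)}\{r_j^*(s)\}=\alpha$.

**Theorem 4 (exact size of projection).** For all $r_L,r_U>0$,

$$
\sup_{\mathcal P}\limsup_{T\to\infty}\sup_{P\in\mathcal P}P\{m(\vartheta(P))\notin[L_T(r_L),U_T(r_U)]\}
=\max\{\overline G_{\nu_L(p)}(r_L),\overline G_{\nu_U(p)}(r_U)\},\tag{3.2}
$$

where $\mathcal P$ ranges over admissible classes. Each term in the maximum is the exact worst-case error of the corresponding one-sided bound, and is approached by laws with $m=0$. In particular, the interval has uniform asymptotic coverage at least $1-\alpha$ on every admissible class if and only if

$$
r_L\ge r_L^*(p)\quad\text{and}\quad r_U\ge r_U^*(p).
$$

Since $r_L^*(p)<r_U^*(p)<r_0$, RD's Theorem 4 follows. The least favourable laws are those of a market whose cross-impact fluctuates persistently around $K$.

Theorem 4 leaves no room among constant radii, but the data can justify smaller ones. Order the real parts of the roots of a matrix $B$ as $x_1\le\dots\le x_p$. Let $s(B,\tau)$ be the first $i$ with $x_{i+1}-x_i>\tau$, or $p$ if there is none. Set $k(B,\tau)=1$ if $s(B,\tau)=2$ and the two leftmost roots have imaginary parts exceeding $\tau$ in modulus. Otherwise set $k(B,\tau)=s(B,\tau)$.

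Put $r_L^*(1)=r_U^*(1)=z_{1-\alpha/2}$ and $\widehat A=A(\widehat\vartheta)$, and define

$$
\widehat k=k(\widehat A,1/\log T),\qquad I_T=\big[L_T\{r_L^*(\widehat k)\},\ U_T\{r_U^*(\widehat k)\}\big].
$$

Take $\widehat k=p$ if $\widehat Q$ is singular.

**Theorem 5 (uniform validity with delta-method length).**

(a) On every admissible class, $\liminf_T\inf_PP\{m(\vartheta(P))\in I_T\}\ge1-\alpha$.

(b) Fix a law for which $\mu(A)$ is attained only by one simple real root or one simple conjugate pair. Let $V_m$ be the asymptotic variance of $m(\widehat\vartheta)$. Then the endpoints of $I_T$ are

$$
m(\widehat\vartheta)\pm z_{1-\alpha/2}\sqrt{V_m/T}+o_P(T^{-1/2}).
$$

(c) Part (a) fails if any one of the $2p$ radii $r_j^*(s)$ is lowered and the others are unchanged.

RD cautions against selecting the smooth formula by a spectral pretest. The rule above is safe because its threshold vanishes more slowly than the error in any root, defective or not.

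As in RD, declare $\mathrm{SUB}$ if the lower endpoint is positive, $\mathrm{SUP}_{\rm spec}$ if the upper endpoint is negative, and $\mathrm{UNR}$ otherwise. A declaration is wrong if it is $\mathrm{SUB}$ with $m\le0$, or $\mathrm{SUP}_{\rm spec}$ with $m\ge0$.

**Corollary 6 (error and resolution).** With constant radii, the worst-case asymptotic probability of a wrong declaration equals (3.2). With $I_T$, or any outward numerical enclosure of it, this probability is at most $\alpha$. Whenever $\widehat\vartheta\in\Theta$ and $\widehat\Sigma\succ0$, the interval $I_T$ lies inside RD's interval and resolves every sample that RD's interval resolves.

### 3.4 The sharp capacity constant

Let $d(Q,K)=\max\{0,-\mu(Q^{-1}K)\}$. Let $D_T(r)$ be its maximum on $\mathcal C_T(r)$, set to $+\infty$ in the failure cases above. Given a buffer $\eta\in(0,1)$, an overshoot allowance $\rho\ge0$, and finite demand $a_{\rm des}$, RD's rule with radius $r$ is

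$$
a_{\rm plan}=\min\Big\{a_{\rm des},\frac{1-\eta}{2(1+\rho)D_T(r)}\Big\},\qquad 0\le a_{\rm act}\le(1+\rho)a_{\rm plan},
$$

with $1/0=\infty$. Future $(Q,K)$ are assumed equal to the estimands.

**Theorem 7 (exact capacity risk).** Over admissible classes, demands, and realized actions,

$$
\sup\ \limsup_{T\to\infty}\sup_{P\in\mathcal P}P\{m(Q,K,a_{\rm act})<\eta/2\}=\overline G_{\nu_L(p)}(r).
$$

The guarantee in RD's Theorem 6 therefore holds exactly when $r\ge r_L^*(p)$. Its critical value is asymptotic to $2p$, compared with $3p^2/2$ in RD.

## 4. Numerical consequences

### 4.1 Critical values and interval length

Table 1 reports squared radii for $\alpha=0.05$. Its last two columns give limiting lengths at a regular point, relative to RD's interval.

**Table 1.** Critical values and relative lengths.

| $p$ | $r_0^2$ | $r_L^*(p)^2$ | $r_U^*(p)^2$ | Length, Theorem 4 | Length, Theorem 5 |
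|---:|---:|---:|---:|---:|---:|
| 2 | 15.51 | 5.14 | 7.05 | 0.625 | 0.498 |
| 3 | 26.30 | 7.05 | 11.91 | 0.595 | 0.382 |
| 4 | 40.11 | 10.37 | 17.67 | 0.586 | 0.309 |
| 5 | 56.94 | 13.40 | 24.38 | 0.570 | 0.260 |

For $p=2$, formula (3.2) puts the worst-case coverage of RD's interval at 99.91 per cent. A Bonferroni split in place of Proposition 2 would require 6.48 and 8.54.

Near a defective root the gain can be a change of rate. Take $p=2$ and

$$
A(\vartheta_T)=\begin{pmatrix}-\frac12&1\\-h/\sqrt T&-\frac12\end{pmatrix}.
$$

For a $2\times2$ matrix, $2\mu(B)=\operatorname{tr}B-\sqrt{\Delta_+}$, where $\Delta=(b_{11}-b_{22})^2+4b_{12}b_{21}$. Let $\sigma^2$ be the asymptotic variance of $\widehat A_{21}$. By Lemma B.1, the maximum of $\sqrt T\Delta/4$ over $\mathcal C_T(r)$ converges to $\sigma(\xi+r)-h$, with one standard normal $\xi$ for all $r$.

Choose $h=\sigma\{r_0+r_L^*(2)\}/2$. When $|\xi|<\{r_0-r_L^*(2)\}/2$, this limit is negative at $r_L^*(2)$ and positive at $r_0$. The sharp interval then has length of order $T^{-1/2}$, while RD's has length of order $T^{-1/4}$. The event has probability about 0.60.

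### 4.2 Interpretation and limits

Necessity in Theorem 4 refers to radii that must work for all constants in A1–A6, as RD's radius does. The laws approaching equality have ill-conditioned covariances, so a radius tailored to a particular covariance may be smaller.

Theorem 3 is a finite-sample statement for a Gaussian observation. The results for the IV model are asymptotic, and no simulation is reported. In particular, $1/\log T$ is not a finite-sample tuning recommendation. Weak instruments and growing dimension remain outside the analysis. RD's verified algorithm applies with the new radii.

## 5. Conclusion

Uniform inference on a spectral margin does not require coverage of the whole primitive vector. An invariant line or plane controls the lower endpoint, and a triangular form controls the upper endpoint. The resulting constants are exact in the worst case and can be used together without a two-sided correction. Restricting them to the leftmost cluster of roots gives a uniformly valid interval with delta-method length at regular points.

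---

## Appendix A. Spectral and Gaussian proofs

Throughout, $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

### Proof of Proposition 1

A root attaining $\mu(A)$ gives a real invariant subspace $V$ of dimension $k\in\{1,2\}$ with $\operatorname{tr}(A|_V)=k\mu(A)$. Consider

$$
\{H:HV\subseteq V,\ \operatorname{tr}(H|_V)\le0\}.
$$

For such $H$, the subspace $V$ is invariant under $A+H$, and the roots on $V$ have average real part at most $\mu(A)$. The set therefore lies in $F_L(A)$. It is a half-flat of index $k(p-k)+1\le\nu_L(p)$. Adding independent equalities raises the index to $\nu_L(p)$.

For $F_U(A)$, choose a real basis in which $A$ is block upper triangular, with diagonal blocks that are scalars or of the form $aI_2+bJ$. Let $\mathcal N$ consist of the matrices of the same block triangular shape whose diagonal blocks are zero or multiples of $J$. Its members are freely determined by their entries above the diagonal, so $\dim\mathcal N=p(p-1)/2$.

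For $N\in\mathcal N$ we have $\mu(A+N+tI)=\mu(A)+t$. Since $I\notin\mathcal N$, the set $\{N+tI:N\in\mathcal N,\ t\ge0\}$ is a half-flat in $F_U(A)$ of index $p^2-\dim\mathcal N=\nu_U(p)$. $\square$

### Proof of Proposition 2

The $\chi_k$ density is log-concave, so $G_k$ is log-concave. Since $G_k(0)=1$,

$$
G_k(a+b)\le G_k(a)G_k(b),\qquad a,b\ge0.\tag{A.1}
$$

Let $F$ be closed and contain a half-flat of index $\nu\ge2$. Put $v=P(\mathbb Z\notin F)$ and $e=P\{\operatorname{dist}(\mathbb Z,F)>r\}$.

*Step 1: a bound for all $v$.* We show that

$$
e\le\overline G_\nu(r)-G_{\nu-1}(r)(1-v).\tag{A.2}
$$

Choose orthonormal coordinates $(x,t,y)\in\mathbb R^{\nu-1}\times\mathbb R\times\mathbb R^{n-\nu}$ in which the half-flat is $\{x=0,t\le0\}$. Write $\mathbb Z=z_0+u\theta$ with $\|\theta\|=1$, as follows.

- On $\{t\le0\}$, take $z_0=(0,t,y)$, $u=\|x\|$, and $k=\nu-1$.
- On $\{t>0\}$, take $z_0=(0,0,y)$, $u=\|(x,t)\|$, and $k=\nu$.

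Each case has probability $1/2$. In both, $z_0\in F$, and $u$ has the $\chi_k$ law given $(z_0,\theta)$.

Fix the ray $(z_0,\theta)$, and let $e'$ and $v'$ be the conditional versions of $e$ and $v$. Define $u^*$ by $G_k(u^*)=G_k(u)G_k(r)$. Then $u^*$ has the law of $u$ given $u>r$, and (A.1) gives $u\le u^*\le u+r$.

A point of the ray at distance more than $r$ from $F$ has radial coordinate above $r$. Hence

$$
e'=G_k(r)\,P\{\operatorname{dist}(z_0+u^*\theta,F)>r\}.
$$

The last event implies $z_0+u\theta\notin F$. Therefore

$$
e'\le G_k(r)v'\le G_k(r)-G_{\nu-1}(r)(1-v').
$$

Averaging over rays proves (A.2).

*Step 2: a bound for small $v$.* We show that

$$
e\le G_1(r)\,v\qquad\text{if }v\le\tfrac12.\tag{A.3}
$$

The Gaussian isoperimetric inequality (Borell, 1975) states that the $r$-neighbourhood of a Borel set of standard Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+r)$. The $r$-neighbourhood of $\{\operatorname{dist}(\cdot,F)>r\}$ is disjoint from $F$. If $v=\frac12G_1(b)$ with $b\ge0$, it follows that $e\le\frac12G_1(b+r)$. Now apply (A.1). The case $v=0$ is trivial.

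*Step 3: comparison of the constants.* Lowering a radius can only increase the left side of the proposition. We may therefore assume $\overline G_{\nu_1}(r_1)=\overline G_{\nu_2}(r_2)=\beta$. Relabel so that $\nu_1\le\nu_2$, which gives $r_1\le r_2$.

Consider testing $X\sim\chi^2_{\nu_1-1}$ against $X\sim\chi^2_{\nu_1}$. The likelihood ratio is increasing, so the test $X>r_1^2$ is most powerful at its size $G_{\nu_1-1}(r_1)$. Its power is $G_{\nu_1}(r_1)$.

With an independent $Y\sim\chi^2_{\nu_2-\nu_1}$, the randomized test $X+Y>r_2^2$ has size $G_{\nu_2-1}(r_2)$ and power $G_{\nu_2}(r_2)$. For both tests, size plus power equals $2\beta$. The second test therefore cannot have strictly smaller size. Thus

$$
G_{\nu_2-1}(r_2)\ge G_{\nu_1-1}(r_1)\ge G_1(r_1)\ge G_1(r_2).\tag{A.4}
$$

*Step 4: conclusion.* Let $e_i,v_i$ correspond to $(F_i,r_i)$. The complements of $F_1$ and $F_2$ are disjoint, so $v_1+v_2\le1$. Choose $j$ with $v_j\le1/2$, and let $i$ be the other index. Apply (A.2) to $F_i$ and (A.3) to $F_j$. Using $1-v_i\ge v_j$ and (A.4),

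$$
e_i+e_j\le\beta-\{G_{\nu_i-1}(r_i)-G_1(r_j)\}v_j\le\beta.\qquad\square
$$

### Lemma A.1: least favourable matrices

Let $s\ge2$, $j\in\{L,U\}$, $r>0$, and $\beta<\overline G_{\nu_j(s)}(r)$. There are an $s\times s$ matrix $A_0$ with $\mu(A_0)=0$ and a covariance $\Omega_0\succ0$ such that

$$
P\{\operatorname{dist}_{\Omega_0}(\mathbb Z,F_j(A_0))>r\}>\beta,\qquad\mathbb Z\sim N(0,\Omega_0).
$$

*Proof.* Below we choose $A_0$ and a space $\mathcal X$ of traceless matrices of dimension $\nu_j(s)-1$. Using the Frobenius inner product, define

$$
\Lambda_\epsilon z=X+\epsilon tI+\epsilon^2R,\qquad z=(X,t,R)\in\mathcal X\times\mathbb R\times(\mathcal X\oplus\mathbb RI)^\perp .
$$

This map is invertible for $\epsilon>0$. Let $\Omega_\epsilon$ be the covariance of $\Lambda_\epsilon z$ for standard normal $z$, and put $F^\epsilon=\Lambda_\epsilon^{-1}F_j(A_0)$. Then $\operatorname{dist}_{\Omega_\epsilon}(\Lambda_\epsilon z,F_j(A_0))=\operatorname{dist}(z,F^\epsilon)$.

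It suffices to find a half-flat $\mathcal H$ of index $\nu_j(s)$ that contains every limit $(X,t,R)$ of points $z_n=(X_n,t_n,R_n)\in F^{\epsilon_n}$ with $\epsilon_n\to0$. Indeed, the nearest points of $F^\epsilon$ to a fixed $z$ are bounded, because $0\in F^\epsilon$. Hence

$$
\liminf_{\epsilon\to0}\operatorname{dist}(z,F^\epsilon)\ge\operatorname{dist}(z,\mathcal H),
$$

and Fatou's lemma gives the result with $\Omega_0=\Omega_\epsilon$ for small $\epsilon$.

*Upper endpoint.* Take $A_0=0$, and let $\mathcal X$ be the symmetric traceless matrices. Continuity gives $\mu(X)\ge0$, which forces $X=0$. Also $s\epsilon_nt_n=\operatorname{tr}\Lambda_{\epsilon_n}z_n\ge0$. So $\mathcal H=\{X=0,t\ge0\}$ works.

*Lower endpoint.* If $s=2$, let $k=1$ and $N=0$. If $s\ge3$, let $k=2$ and $N=J$. Take

$$
A_0=\begin{pmatrix}N&0\\0&I_{s-k}\end{pmatrix},\qquad
\mathcal X=\left\{\begin{pmatrix}0&x'\\-x&0\end{pmatrix}:x\in\mathbb R^{(s-k)\times k}\right\}.
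$$

Then $\dim\mathcal X=k(s-k)=\nu_L(s)-1$.

The symmetric part of $A_0+\Lambda_{\epsilon_n}z_n$ is $\operatorname{diag}(0,I)+\epsilon_nt_nI+O(\epsilon_n^2)$. If $t>0$, it is eventually positive definite, which contradicts $z_n\in F^{\epsilon_n}$. Thus $t\le0$.

By continuity, $A_0+X$ has a unit eigenvector $w=(w_1,w_2)$ whose root satisfies $\operatorname{Re}\lambda\le0$. Since

$$
\operatorname{Re}\lambda=\operatorname{Re}\,w^*(A_0+X)w=\|w_2\|^2,
$$

we get $w_2=0$. Hence $Nw_1=\lambda w_1$ and $xw_1=0$. The real and imaginary parts of an eigenvector of $N$ span $\mathbb R^k$, so $x=0$. Thus $\mathcal H=\{X=0,t\le0\}$ works. $\square$

### Proof of Theorem 3

(a) Endpoint $j$ misses exactly when $\operatorname{dist}_\Omega(\mathbb Z,F_j(A))>r_j$. The two sets $F_j(A)$ cover the matrix space. After whitening, Propositions 1 and 2 give the upper bound. Lemma A.1 with $s=p$ gives the lower bound.

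(b) Let $S$ and $N$ be the symmetric and skew parts of a matrix of independent standard normals. For $\epsilon<1$, both $S+\epsilon N$ and $N+\epsilon S$ have covariance eigenvalues $1$ and $\epsilon^2$. In both cases $\|\cdot\|_\Omega\ge\|\cdot\|_F$.

As $p\to\infty$, both $\|S\|_F/p$ and $\|N\|_F/p$ tend to $1/\sqrt2$ in probability. With probability tending to one, the operator norms of $S$ and $N$ are at most $3\sqrt p$, and $\|Ne_1\|\ge\sqrt p/2$.

For $j=U$, take $A=0$ and $\mathbb Z=S+N/4$. Let $\mu(B)\ge0$. Following Kahan (1975), pass to a unitary basis in which $B$ is upper triangular with diagonal $\Lambda$. The matrices $S$ and $S-B$ agree below the diagonal, so

$$
\|S-\operatorname{Re}\Lambda\|_F^2\le2\|S-B\|_F^2 .
$$

Since $\operatorname{Re}\Lambda\succeq0$, the left side is at least the sum of the squared negative eigenvalues of $S$. By symmetry, that sum is at least $\|S\|_F^2/2$ with probability at least $1/2$. Hence, with probability at least $1/2-o(1)$, every such $B$ satisfies

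$$
\|\mathbb Z-B\|_F\ge\|S\|_F/2-\|N\|_F/4>p/6 .
$$

For $j=L$, take $A=\sqrt p\operatorname{diag}(0,I_{p-1})$ and $\mathbb Z=N+S/2500$. Work on the event where the norm bounds hold. Put $M=(A+N)/\sqrt p$, so $\|M\|\le4$.

Suppose $\mu(B)\le0$ and $\delta=\|B/\sqrt p-M\|\le1$. Some unit vector $w=(w_1,w_2)$ satisfies $\|(M-\lambda I)w\|\le\delta$, with $\operatorname{Re}\lambda\le0$ and $|\lambda|\le5$. The real part of $w^*(M-\lambda I)w$ gives $\|w_2\|^2\le\delta$. The last $p-1$ rows then give

$$
\tfrac12\sqrt{1-\delta}\le\tfrac12|w_1|\le\delta+9\|w_2\|\le10\sqrt\delta .
$$

So $\delta\ge1/401$. It follows that every $B$ with $\mu(B)\le0$ satisfies $\|A+\mathbb Z-B\|_F>\sqrt p/1000$.

Since $\nu_L(p)\le2p$ and $\nu_U(p)\le p^2$, part (b) follows. $\square$

## Appendix B. Exact size in the estimated model

Consider a sequence satisfying (3.1), and identify matrices with their vectorizations. Let $\dot A$ be the derivative of $A(\cdot)$ at $\vartheta_*$. It is surjective, because its restriction to the $K$ coordinates is $H\mapsto cQ^{-1}H$. Hence $\Omega=\dot A\Sigma_*\dot A'\succ0$. With $A_T=A(\vartheta_T)$,

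$$
\mathbb Z_T=\sqrt T(\widehat A-A_T)\Rightarrow\mathbb Z\sim N(0,\Omega).
$$

### Lemma B.1: image of the Wald region

Let $\mathcal E_T(r)=\{B:\sqrt T\|B-\widehat A\|_\Omega\le r\}$. For $0<\delta<r$, with probability tending to one,

$$
\mathcal E_T(r-\delta)\subseteq A\{\mathcal C_T(r)\}\subseteq\mathcal E_T(r+\delta).
$$

*Proof.* Uniformly over bounded $h$,

$$
\sqrt T\{A(\widehat\vartheta+h/\sqrt T)-\widehat A\}=\dot Ah+o_P(1).
$$

Also $\|\dot Ah\|_\Omega^2\le h'\Sigma_*^{-1}h$. With consistency of $\widehat\Sigma$, this gives the right inclusion.

For the left inclusion, let $B=\widehat A+H/\sqrt T$ with $\|H\|_\Omega\le r-\delta$. Put $h=\Sigma_*\dot A'\Omega^{-1}H$, so that $\dot Ah=H$ and $h'\Sigma_*^{-1}h=\|H\|_\Omega^2$. The point $(Q_1,K_1,c_1)=\widehat\vartheta+h/\sqrt T$ has operator $B+o_P(T^{-1/2})$, uniformly in $H$.

Replace $K_1$ by $Q_1B/c_1$. This moves the point by $o_P(T^{-1/2})$ and makes its operator exactly $B$. Its Wald statistic is at most $(r-\delta)^2+o_P(1)$. With probability tending to one, all these points lie in $\Theta$, because $\vartheta_*$ is interior. $\square$

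### Proof of Theorem 4: upper bound

Fix an admissible class and choose laws approaching the limit superior. By compactness, pass to a subsequence satisfying (3.1). Put $F_{j,T}=\sqrt T\,F_j(A_T)$.

On the event in Lemma B.1, endpoint $j$ can miss only if $\operatorname{dist}_\Omega(\mathbb Z_T,F_{j,T})>r_j-\delta$. By the Skorokhod representation, versions of $\mathbb Z_T$ converge almost surely to a version of $\mathbb Z$. Distance to any set is 1-Lipschitz. Therefore, for small $\delta>0$,

$$
P_T(\text{miss})\le\sum_{j\in\{L,U\}}P\{\operatorname{dist}_\Omega(\mathbb Z,F_{j,T})>r_j-2\delta\}+o(1).\tag{B.1}
$$

No convergence of the sets $F_{j,T}$ is needed. They cover the matrix space and contain the cones of Proposition 1. Proposition 2 bounds the sum by $\max_j\overline G_{\nu_j(p)}(r_j-2\delta)$. The $j$th term alone is at most $\overline G_{\nu_j(p)}(r_j-2\delta)$. Let $\delta\downarrow0$.

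### Proof of Theorem 4: lower bound

The construction is given for any $2\le s\le p$, for later use. Theorem 4 needs only $s=p$.

Fix $j$, $r$, $\delta\in(0,r)$, and $\beta<\overline G_{\nu_j(s)}(r+\delta)$. Take $(A_0,\Omega_0)$ from Lemma A.1 at radius $r+\delta$. Extend $\Omega_0$ to a covariance $\Omega_1\succ0$ for $p\times p$ matrices by making the entries outside the leading $s\times s$ block independent standard normals. Put $K_*=\operatorname{diag}(-\frac12I_s,0)$ and $\vartheta_*=(I,K_*,1)$.

*The laws.* Let $Z_t$, $U_t$, $W_t$, and $B_t-1$ be mutually independent i.i.d. sequences. The last three are standard normal, and $Z_t$ has any law meeting the state-design and moment conditions. Let $\Xi_t$ be an independent, centred, stationary Gaussian AR(1) process of $p\times p$ matrices, with autocovariance $\phi^{|\ell|}\Gamma$. Set

$$
R_t^L=U_t,\qquad X_t=W_t,\qquad Y_t=(K+\Xi_t)X_t .
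$$

Then $Q=I$, $c=1$, $M_{XW}=I$, and $\varepsilon_t=\Xi_tW_t$ satisfies the IV moment.

The cross-impact score is $\Xi_t+\Xi_t(W_tW_t'-I)$. Its second term is serially uncorrelated, and is uncorrelated with the first at all lags. The long-run covariance of this score is therefore $b^2\Gamma+\mathcal S(\Gamma)$, where $b=\{(1+\phi)/(1-\phi)\}^{1/2}$ and $\mathcal S$ is a fixed linear map on symmetric matrices. The other scores are independent of it. Thus, at $\vartheta_*$,

$$
\Omega=b^2\Gamma+\mathcal S(\Gamma)+C,
$$

where $C$ depends on neither $\phi$ nor $\Gamma$. For $\phi$ close enough to one,

$$
\Gamma=(\mathrm{id}+b^{-2}\mathcal S)^{-1}(\Omega_1-b^{-2}C)
$$

is positive definite and gives $\Omega=b^2\Omega_1$. Fix such $\phi$ and $\Gamma$, and let $P_T$ be the law with

$$
K=K_*+bT^{-1/2}\operatorname{diag}(A_0,0).
$$

Then $m(\vartheta_T)=0$. Each observation is a function of a fixed geometrically absolutely regular process at the same date. The required moments are uniformly bounded, and $\Sigma\succ0$ does not depend on $K$. These laws therefore form an admissible class, for any $\Theta$ containing $\vartheta_*$ and all $\vartheta_T$ in its interior.

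*The limit.* Let $H_{11}$ denote the leading $s\times s$ block of $H$. Uniformly over bounded $H$,

$$
\sqrt T\{\mu(K_*+H/\sqrt T)+\tfrac12\}\to\mu(H_{11}).\tag{B.2}
$$

To see this, take $H_T\to H$. The left side at $H_T$ equals $\mu(M_T)$, where $M_T=H_T+\operatorname{diag}(0,\frac12\sqrt T I_{p-s})$. The polynomial $\det(M_T-zI)/(\sqrt T/2)^{p-s}$ converges locally uniformly to $\det(H_{11}-zI)$. By Hurwitz's theorem, $s$ roots converge to those of $H_{11}$, and the others leave every bounded set. By Gershgorin's theorem, the others are within a bounded distance of $\sqrt T/2$. This proves (B.2).

Suppose $j=L$. The leading block maps the $\Omega$-ball onto the $b^2\Omega_0$-ball of the same radius. Lemma B.1 and (B.2) give, with probability tending to one,

$$
\sqrt TL_T(r)\ge\min_{\|H\|_{b^2\Omega_0}\le r+\delta}\mu\{bA_0+(\mathbb Z_T)_{11}+H\}-o_P(1).
$$

The minimum is a continuous function of $(\mathbb Z_T)_{11}$. By homogeneity of $\mu$, it is positive exactly when

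$$
\operatorname{dist}_{\Omega_0}\{(\mathbb Z_T)_{11}/b,\ F_L(A_0)\}>r+\delta .
$$

The portmanteau theorem and Lemma A.1 give $\liminf_TP_T\{L_T(r)>0\}>\beta$. For $j=U$, the same argument with a maximum gives $\liminf_TP_T\{U_T(r)<0\}>\beta$.

Since $\delta$ can be arbitrarily small, $\beta$ can be arbitrarily close to $\overline G_{\nu_j(s)}(r)$. $\square$

## Appendix C. Adaptive radii

We use the following root bound (Bhatia, 1997, Theorem VIII.1.5). The eigenvalues of two $n\times n$ matrices $B,B_1$ can be matched within

$$
4(\|B\|+\|B_1\|)^{1-1/n}\|B-B_1\|^{1/n}.\tag{C.1}
$$

Write $\tau=1/\log T$ and $t=T^{-1/2}$. Call a quantity *moderate* if its norm is bounded by a fixed power of $\log T$ for large $T$.

### Proof of Theorem 5(a)

As in Appendix B, it suffices to consider a subsequence satisfying (3.1). We may also assume that $s=s(A_T,\tau/2)$ and $k=k(A_T,\tau/2)$ are constant along it.

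*Step 1: the selected radii are large enough.* By (C.1), with probability tending to one, the roots of $\widehat A$ and $A_T$ match within $\tau/4$. A gap above $\tau$ in the ordered real parts of $\widehat A$ then gives a gap above $\tau/2$ at the same position for $A_T$. Hence $k\le s\le s(\widehat A,\tau)$.

If $\widehat k\ne s(\widehat A,\tau)$, the two leftmost roots of $\widehat A$ are separated from the rest and have imaginary parts above $\tau$ in modulus. Their matches are the two leftmost roots of $A_T$, and have imaginary parts above $\tau/2$ in modulus. They form a conjugate pair, so $k=1$.

In either case $\widehat k\ge k$. The radii $r_j^*(\cdot)$ are nondecreasing, so it suffices to bound (B.1) with $r_j=r_j^*(k)$.

*Step 2: separation of the leftmost cluster.* We construct an $s\times s$ matrix $A_1$ carrying the $s$ leftmost roots of $A_T$, and a surjective linear map $H\mapsto H_1$ onto the $s\times s$ matrices. Both depend on $T$. They have the property that, uniformly over bounded $H$ and for large $T$, some $\widetilde H=H+o(1)$ satisfies

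$$
\mu(A_T+t\widetilde H)=\mu(A_1+tH_1).\tag{C.2}
$$

If $s=p$, take $A_1=A_T$ and $H_1=\widetilde H=H$.

Otherwise take an ordered real Schur form of $A_T$, with diagonal blocks $A_1$ and $A_2$. The Sylvester maps $X\mapsto A_1X-XA_2$ and $X\mapsto A_2X-XA_1$ are bounded, and all their eigenvalues exceed $\tau/2$ in modulus. By Cramer's rule their inverses are moderate. Solving one Sylvester equation gives a moderate real matrix $S$, with moderate inverse, such that

$$
S^{-1}A_TS=D=\operatorname{diag}(A_1,A_2).
$$

Let $H_1,H_2$ be the diagonal blocks of $S^{-1}HS$. Choose the moderate block off-diagonal matrix $X$ for which $XD-DX$ equals the off-diagonal part of $S^{-1}HS$. Define $\widetilde H$ by

$$
A_T+t\widetilde H=S(I+tX)\operatorname{diag}(A_1+tH_1,\ A_2+tH_2)(I+tX)^{-1}S^{-1}.
$$

Expanding in $t$ shows that $\widetilde H-H$ is $t$ times a moderate quantity. By (C.1), the roots of $A_i+tH_i$ are within $o(\tau)$ of those of $A_i$. The first block therefore still attains the minimum real part, which proves (C.2).

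*Step 3: the case $k\ge2$.* Here $k=s$. Let $\mathcal H_j$ be the preimage under $H\mapsto H_1$ of the half-flat that Proposition 1 gives for $A_1$. It has index $\nu_j(s)$.

By (C.2), bounded elements of $\mathcal H_j$ are uniformly within $o(1)$ of $F_{j,T}$. The nearest point of $\mathcal H_j$ to $\mathbb Z$ has norm at most $\|\mathbb Z\|_\Omega$. Hence

$$
\operatorname{dist}_\Omega(\mathbb Z,F_{j,T})\le\operatorname{dist}_\Omega(\mathbb Z,F_{j,T}\cup\mathcal H_j)+o_P(1).
$$

Apply Proposition 2 to the sets $F_{j,T}\cup\mathcal H_j$. It bounds (B.1) by $\max_j\overline G_{\nu_j(s)}(r_j-3\delta)+o(1)$, and the maximum tends to $\alpha$ as $\delta\downarrow0$.

*Step 4: the case $k=1$.* Either $A_1$ is a scalar, or it is $2\times2$ with imaginary parts above $\tau/2$ in modulus. In the second case the roots of $A_1+tH_1$ remain nonreal, by (C.1). In both cases

$$
\mu(A_1+tH_1)=\mu(A_1)+t\operatorname{tr}(H_1)/s .
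$$

The approximation in Step 3 therefore applies to the half-spaces $\{\operatorname{tr}H_1\le0\}$ and $\{\operatorname{tr}H_1\ge0\}$. Each term of (B.1) is at most $\Phi(-z_{1-\alpha/2}+3\delta)+o(1)$. Let $\delta\downarrow0$. $\square$

### Proof of Theorem 5(b) and (c)

At a fixed regular law, the real-part gap is positive, as is the modulus of the imaginary part of an active pair. Hence $P(\widehat k=1)\to1$.

Near $A$, the function $\mu$ is the real part of a simple root and is continuously differentiable. Its gradient $\gamma$ is nonzero, since $\mu(A+aI)=\mu(A)+a$. Thus $V_m=\gamma'\Omega\gamma>0$. The extrema of $\mu$ on $\mathcal E_T(r)$ are $\mu(\widehat A)\pm r\sqrt{V_m/T}+o_P(T^{-1/2})$. Lemma B.1 with $\delta\downarrow0$ proves (b).

The same calculation shows that radii $r_L,r_U$ used at $\widehat k=1$ give limiting error $\Phi(-r_L)+\Phi(-r_U)$ at a regular law. This proves (c) for $s=1$.

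For $s\ge2$, use the laws of Appendix B with that $s$. By (C.1), $s$ roots of $\widehat A$ are within $o_P(\tau)$ of $-1/2$, and the others are within $o_P(\tau)$ of zero. So $P_T(\widehat k=s)\to1$. If $r_j^*(s)$ is replaced by a smaller $r$, we may take $\beta$ in that construction with $\alpha<\beta<\overline G_{\nu_j(s)}(r)$. The miss probability then exceeds $\beta$ for large $T$. $\square$

## Appendix D. Regime and capacity guarantees

### Proof of Corollary 6

Every wrong declaration is a miss of the interval. When $m=0$, every miss is a wrong declaration. The error statements follow from Theorems 4 and 5(a), since an outward enclosure cannot create a miss. The inclusion follows from $r_j^*(\widehat k)<r_0$. $\square$

### Proof of Theorem 7

Appendix B applies to the map $\vartheta\mapsto Q^{-1}K$ with two changes. In Lemma B.1, $K_1$ is replaced by $Q_1B$. In the lower bound, the matrix $C$ has no contribution from $\widehat c$.

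Consequently, the event

$$
\min_{(Q_1,K_1,c_1)\in\mathcal C_T(r)}\mu(Q_1^{-1}K_1)>\mu(Q^{-1}K)\tag{D.1}
$$

has worst-case asymptotic probability $\overline G_{\nu_L(p)}(r)$. Off this event, $D_T(r)\ge d(Q,K)$, and so

$$
m(Q,K,a_{\rm act})\ge\tfrac12-a_{\rm act}\,d(Q,K)\ge\eta/2 .
$$

Conversely, the least favourable laws have $\mu(Q^{-1}K)=-1/2$. Take $a_{\rm des}=1$ and $a_{\rm act}=(1+\rho)a_{\rm plan}$. On (D.1) we have $D_T(r)<1/2$, and hence $a_{\rm act}>1-\eta$. The realized margin $(1-a_{\rm act})/2$ is then below $\eta/2$. $\square$
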